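\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf No Payoff-Independent Discount Threshold for\\ Logit Players with $f$-Divergence Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The appeal of risk-averse quantal-response equilibrium (RQE) is that its tractability can follow from conditions on the players alone. For discounted Markov games, Zhang and Mazumdar gave such a condition: a bound on the discount factor that does not involve the payoffs. We show that no condition of this kind exists for the standard behavioral model, unless PPAD can be solved in polynomial time. Suppose two logit players measure risk by the same nontrivial $f$-divergence, or more generally by a jointly convex, law-invariant, nondegenerate penalty. For all temperatures, all degrees of risk aversion and \emph{every} discount factor $\gamma\in(0,1)$, computing a stationary RQE is PPAD-hard with five actions per player. The accuracy and the reward range are constants that depend on these parameters. The result covers cases in which every stage game is strictly monotone, and it extends to smooth separable regularizers $\sum_j\varphi(\pi_j)$ with $\liminf_{x\to0}x|\varphi'(x)|=0$. This is nearly a characterization: if $\varphi$ is at least as curved as a log-barrier, enough KL risk aversion makes $Q$-learning converge at any given discount factor. Finally, we consider logit players with the reverse KL penalty, rewards in $[0,1]$, and fixed parameters in the monotone range with risk aversion at least $5$. With an even number $A$ of actions, convergent $Q$-learning gives way to PPAD-hardness at $\gamma=\Theta(1/\sqrt A)$.
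\end{abstract}

\section{INTRODUCTION}

Agents that interact over a long horizon are usually given stationary policies, yet stationary equilibria of general-sum Markov games are PPAD-hard to compute \cite{DGZ,JMS,HN}. One way around this obstacle is to change the model of the agents. People make noisy choices and dislike risk, and both traits have standard descriptions. Noisy choice is modeled by the logit response \cite{MP}. Risk is measured by a convex risk measure \cite{FS} that depends only on the distribution of the payoff, such as one generated by an $f$-divergence \cite{BT}.

Mazumdar, Panaganti and Shi \cite{MPS} combined the two traits in the risk-averse quantal-response equilibrium (RQE), and found payoff-independent conditions for its tractability in normal form and finite-horizon games. Zhang and Mazumdar \cite{ZM} took up the infinite horizon. When the stage games are $\alpha$-strongly monotone and the risk penalty is $L$-Lipschitz, their argument shows that the Bellman operator contracts if
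\begin{equation}\label{eq:ZM}
\gamma<\frac{\alpha}{\alpha+2L\big(\sqrt{|\mathcal A_1|}+\sqrt{|\mathcal A_2|}\big)}.
\end{equation}
The right side may be small, but it is positive and does not involve the payoffs. Their later work \cite{ZM2} treats two concrete models with temperatures $\epsilon_i$ and degrees of risk aversion $\tau_i$ satisfying $16\epsilon_1\epsilon_2\tau_1\tau_2>1$. With the KL penalty and the log-barrier, the stage games are strongly monotone, and the operator contracts on bounded $Q$ functions for small $\gamma$. With the reverse KL penalty and the logit response, the stage games are only strictly monotone, and the contraction result does not apply. Stability and regret bounds for finite horizons appear in \cite{GHMR}. This leaves open whether any bound like \eqref{eq:ZM} holds for logit players with a standard risk measure.

In this paper we show that none does, starting with normal form games. We allow any jointly convex, law-invariant, nondegenerate penalty and any sub-logarithmic regularizer, which includes negative entropy (Definitions~\ref{def:adm} and~\ref{def:reg}). For each such pair we build five-action games in which a change in one player's payoff causes an arbitrarily larger change in the other player's value. The construction rests on a dichotomy about rare losses. If doubling the probability of a rare loss continues to matter as the probability vanishes, a player who hedges can be induced to double it at almost no cost. If it ceases to matter, the risk measure develops a kink between two rare losses, and the response at the kink is arbitrarily steep. The fact that a kink can pin down a choice is familiar from portfolio theory \cite{DW}.

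We then use these games as gates in a Markov game. For the same class of players, computing a stationary RQE is PPAD-hard at every $\gamma\in(0,1)$, with an accuracy and a reward range that depend only on the fixed parameters (Theorem~\ref{thm:main}). As in \cite{DGZ,JMS,HN}, signals pass alternately through the two players' values, and as in \cite{HN} we reduce from \textsc{Pure-Circuit} \cite{DFHM}. Those reductions rely on the discontinuity of exact best responses. Here the amplification must be found in a model that was designed to suppress it.

Two further results mark the limits of this lower bound. With a regularizer at least as curved as a log-barrier, enough KL risk aversion handles any given $\gamma$, for all payoffs (Theorem~\ref{thm:barrier}). If instead the rewards are confined to $[0,1]$, many actions can play the role of large payoffs. For reverse KL and logit players in the monotone range, with $\tau_i\ge5$ and an even number $A$ of actions, the critical discount factor has order exactly $1/\sqrt A$ (Theorem~\ref{thm:sqrt}).

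\section{PRELIMINARIES}

Each of two players has the action set $\{1,\dots,A\}$. We write $\Delta$ for the simplex over this set, $e_j$ for its vertices and $\unif$ for its center. The rows of the payoff matrix $R_i$ are indexed by the actions of player $i$. We often describe $R_i$ by the \emph{payoff vector} $R_i^T\pi_i$, which lists the expected payoff against each action of the opponent. Every affine map from $\Delta$ to $\R^A$ arises in this way.

\subsection{Risk Penalties and Quantal Regularizers}

The players share a penalty $D:\Delta\times\Delta\to[0,\infty]$ and a regularizer $\nu$, and have individual parameters $\epsilon_i,\tau_i>0$. Player $i$ maximizes
\begin{equation}\label{eq:U}
U_i(\pi_i,\pi_{-i};R_i)=\min_{p\in\Delta}\Big\{\pi_i^TR_ip+\tfrac1{\tau_i}D(p,\pi_{-i})\Big\}-\epsilon_i\nu(\pi_i),
\end{equation}
which is the negative of the objective in \cite{MPS,ZM}. An \emph{RQE} is a pair of mutual best responses, and its \emph{values} are the resulting utilities.

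Multiplying player $i$'s payoffs and utility by $\tau_i$ replaces $(\epsilon_i,\tau_i)$ by $(\epsilon_i\tau_i,1)$. We use these \emph{normalized units} in Section~\ref{sec:normal} and in all proofs. Then $U_i=G(R_i^T\pi_i,\pi_{-i})-\epsilon_i\nu(\pi_i)$, where
\[
G(u,q)=\min_{p\in\Delta}\{u^Tp+D(p,q)\}.
\]

\begin{definition}\label{def:adm}
The penalty $D$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(D1)] $D$ is jointly convex and lower semicontinuous, and $D(q,q)=0$.
\item[(D2)] (Law invariance.) For $q$ of full support, $G(u,q)$ depends only on the distribution of $u_j$ when $j\sim q$.
\item[(D3)] (Nondegeneracy.) Among the pairs $(u,q)$ with $u$ two-valued and $q$ of full support, some pair has $G(u,q)<u^Tq$ and some pair has $G(u,q)>\min_ju_j$.
\end{itemize}
\end{definition}

Every $f$-divergence with $f$ convex, finite and not affine on $(0,\infty)$ is admissible. Property (D1) is standard, and (D2) follows from the formula $G(u,q)=\sup_m\{m-\sum_jq_jf^*(m-u_j)\}$ of \cite{BT}. Property (D3) holds because $D$ is finite on the open simplex and $D(e_1,q)>0$ for some $q$ of full support. The examples include KL, $D(p,q)=\KL(p\|q)$, and reverse KL, $D(p,q)=\KL(q\|p)$, as well as $\chi^2$, squared Hellinger and total variation. The penalty defining conditional value at risk, at any level in $(0,1)$, is also admissible.

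The regularizer is $\nu(\pi)=\sum_j\varphi(\pi_j)-A\varphi(1/A)$. Here $\varphi$ is $C^2$ on $(0,1]$ with $\varphi''>0$, and $\varphi(0)\in(-\infty,\infty]$ is defined as a limit. Thus $\nu\ge0$, $\nu(\unif)=0$, and best responses are unique.

\begin{definition}\label{def:reg}
The function $\varphi$ is \emph{sub-logarithmic} if $\liminf_{x\to0}x|\varphi'(x)|=0$. It is a \emph{barrier} if $\inf_{x\in(0,1]}x^2\varphi''(x)>0$.
\end{definition}

The logit choice $\varphi(x)=x\log x$ is sub-logarithmic, as are the quadratic regularizer and the Tsallis regularizers of positive index. The log-barrier $-\log x$ is a barrier. If $x^2\varphi''(x)$ has a limit in $[0,\infty]$ as $x\to0$, then $\varphi$ belongs to exactly one of the two classes.

\subsection{Stationary RQE and the Bellman Operator}

A Markov game has finitely many states, rewards $r_i(s,\mathbf a)$, transitions $P(\cdot|s,\mathbf a)$ and a discount factor $\gamma$. We consider stationary policies on which $\nu$ is finite. Following \cite{ZM}, their values are defined by
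\begin{align}
V_i^\pi(s)&=U_i\big(\pi_i(s),\pi_{-i}(s);Q_i^\pi(s,\cdot)\big),\label{eq:V}\\
Q_i^\pi(s,\mathbf a)&=r_i(s,\mathbf a)+\gamma\inf_{\widetilde P}\Big\{\E_{\widetilde P}V_i^\pi+D_i^{\rm env}\big(\widetilde P,P(\cdot|s,\mathbf a)\big)\Big\},\label{eq:Q}
\end{align}
where $D_i^{\rm env}\ge0$ vanishes on the diagonal. This recursion is a monotone $\gamma$-contraction. Our upper bounds allow any $D_i^{\rm env}$. Our lower bounds use the special case studied in \cite{ZM2}, in which the players are neutral to transition risk and $\widetilde P=P$.

\begin{definition}
A stationary profile $\pi$ is a \emph{$\delta$-RQE} if $V_i^\pi(s)\ge V_i^{\pi_i',\pi_{-i}}(s)-\delta$ for every player $i$, state $s$ and stationary policy $\pi_i'$. A $0$-RQE is a \emph{stationary RQE}.
\end{definition}

When all stage games have unique RQE, the Bellman operator $\sT$ is obtained from \eqref{eq:Q} by replacing $V_i^\pi(s')$ with the RQE value of the game $\mathbf Q(s',\cdot)$. By monotonicity of \eqref{eq:V}--\eqref{eq:Q}, the stage equilibria at a fixed point of $\sT$ form a stationary RQE. \emph{$Q$-learning} is the iteration $\mathbf Q_{k+1}=(1-\alpha_k)\mathbf Q_k+\alpha_k\sT\mathbf Q_k$, with $\mathbf Q_0=0$, $\alpha_k\in[0,1]$ and $\sum_k\alpha_k=\infty$. It converges if $\sT$ is a norm contraction on a closed convex invariant set containing $0$.

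We make one remark on how to read \eqref{eq:ZM}. Theorem 4.2 of \cite{ZM} asks that the penalty be a metric, and strong monotonicity requires it to be strongly convex in its first argument. These two demands conflict: at the midpoint $m$ of $p\ne q$, strong convexity gives $D(m,p)+D(m,q)<D(p,q)$. However, the proof only needs $D(p,\cdot)$ to be $L$-Lipschitz, and we use the theorem in that form.

\section{SENSITIVITY OF RQE IN NORMAL FORM GAMES}\label{sec:normal}

We study how strongly one player's value can react to the other player's payoffs. The following definition records what the reduction in Section~\ref{sec:markov} will need.

\begin{definition}\label{def:switch}
Call one player the \emph{controller} and the other the \emph{observer}. An \emph{increasing $(\theta,t)$-switch} consists of payoff matrices $R_c,R_o$ and a set $E$ of action pairs with the following properties. For all $a,b\in\R$, the values $v_c,v_o$ of every RQE of the game $(R_c+a\one_E,\,R_o+b\one_E)$ satisfy:
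\begin{itemize}
\item[(S1)] $|v_c|,|v_o|\le3\theta+2\max(|a|,|b|)$.
\item[(S2)] If $|a|,|b|\le\theta$, then $v_o$ is within $\theta/100+|b|$ of the interval $[0,\theta]$. It is within this distance of $\theta$ when $a\ge t$, and of $0$ when $a\le-t$.
\end{itemize}
In a \emph{decreasing} switch the targets $\theta$ and $0$ are exchanged. We say that $(\theta,t)$-switches \emph{exist} if both kinds exist with either player as the controller.
\end{definition}

A switch with $t\le\theta$ forces the Lipschitz constant of the RQE values to be at least $0.49\,\theta/t$.

\subsection{The Price of a Rare Loss}

Let $A=5$ and let $D$ be admissible. In its first argument, $G$ is concave and nondecreasing, commutes with adding constants, and satisfies $\min_ju_j\le G(u,q)\le u^Tq$. In particular it is $1$-Lipschitz in the sup norm. In its second argument it is finite, convex and lower semicontinuous on a polytope, and hence continuous \cite[Theorem 10.2]{Roc}. So $G$ is jointly continuous.

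By (D2) and continuity there is a function $\psi$ such that
\[
G(-M\one_J,q)=-\psi\big(M,q(J)\big)\qquad\text{whenever }M\ge0\text{ and }0<q(J)<1.
\]
Thus $\psi(M,x)$ is the price of losing $M$ with probability $x$. It is convex in $M$ and concave in $x$, and $Mx\le\psi(M,x)\le M$. Since it approaches its upper bound as $x\to1$, concavity makes it nondecreasing in $x$. Define
\[
\kappa(x)=\lim_{M\to\infty}\frac{\psi(M,x)}M,\qquad
d(\eta)=\sup_{M\ge0}\big[\psi(M,2\eta)-\psi(M,\eta)\big]\quad(0<\eta<1/2).
\]

\begin{lemma}\label{lem:price}
\emph{(i)} $G(v,\unif)\to-\infty$ as $\|v\|\to\infty$ subject to $\sum_jv_j=0$.

\emph{(ii)} If $d(\eta)<\infty$, then $\kappa=1$ on $[\eta,1)$.
\end{lemma}

\begin{proof}
(i) By (D3) there is an $M$ for which the nonnegative concave function $x\mapsto\psi(M,x)-Mx$ is positive somewhere. It is then positive on all of $(0,1)$. Convexity in $M$ gives $\kappa(1/5)>1/5$. Write $\min_jv_j=-4m$, and average $v$ over the permutations that fix a minimizing coordinate. By (D2) and concavity,
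\[
G(v,\unif)\le G\big((-4m,m,m,m,m),\unif\big)=m-\psi(5m,1/5).
\]
The right side tends to $-\infty$ as $m\to\infty$.

(ii) The function $\kappa$ is concave and nondecreasing, and $d(\eta)<\infty$ gives $\kappa(2\eta)=\kappa(\eta)$. Hence $\kappa$ is constant on $[\eta,1)$. Since $x\le\kappa(x)\le1$, the constant is $1$.
\end{proof}

Part (i) lets us hold a player to any affine constraint on its strategy, by attaching a large fair bet to each violation. The next lemma says that some rare actions are cheap to adjust.

\begin{lemma}\label{lem:flat}
If $\varphi$ is sub-logarithmic, there is a sequence $\eta_n\to0$ such that $\eta_n\sup_{[\omega\eta_n,1]}|\varphi'|\to0$ for every fixed $\omega\in(0,1]$.
\end{lemma}

\begin{proof}
Take $x_n\to0$ with $x_n\varphi'(x_n)\to0$, and put $K_n=1+\max(|\varphi'(x_n)|,|\varphi'(1)|)$. Then $K_n$ bounds $|\varphi'|$ on $[x_n,1]$. For $\eta_n=\sqrt{x_n/K_n}$, both $\eta_nK_n$ and $x_n/\eta_n$ equal $\sqrt{x_nK_n}$, which tends to $0$.
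\end{proof}

\subsection{Unbounded Amplification with Five Actions}

\begin{theorem}\label{thm:switch}
Let $A=5$, let $D$ be admissible, let $\varphi$ be sub-logarithmic, and let $\epsilon_1,\epsilon_2>0$. For every $\zeta\in(0,1)$ there is a $\theta>0$ such that $(\theta,\zeta\theta)$-switches exist.
\end{theorem}

\begin{proof}
Write $t=\zeta\theta$. The controller has strategy $\pi$ and temperature $\epsilon$, and the observer has strategy $q$ and temperature $\epsilon'$. Take $\eta_n$ from Lemma~\ref{lem:flat}.

\medskip\noindent\textbf{Case 1: $\limsup_nd(\eta_n)>0$.}
Passing to a subsequence, fix $\theta>0$ with $d(\eta_n)>\theta$ for all $n$. We tie the probability of a rare action to the probability of a common one.

\emph{A segment of strategies.} For $\beta,\eta,\sigma\in(0,1/20)$ and $m=(1-\eta-\sigma)/2$, put
\[
\pi(z)=\big(m+\beta z,\ m-(\beta+\eta)z,\ \eta(1+z),\ \sigma z,\ \sigma(1-z)\big).
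\]
This line meets $\Delta$ exactly for $z\in[0,1]$. There the first two coordinates lie in $[1/4,3/4]$, where $\varphi'$ and $\varphi''$ are bounded. So, for a constant $C$ depending only on $\varphi$,
\begin{equation}\label{eq:slope}
\Big|\frac{d}{dz}\nu(\pi(z))\Big|\le C(\beta^2+\eta)+\eta\sup_{[\eta,1]}|\varphi'|+\sigma\big|\varphi'(\sigma z)-\varphi'(\sigma(1-z))\big|.
\end{equation}
Choose the parameters in the following order.
\begin{enumerate}
\item Take $\beta$ small and then $\eta\in\{\eta_n\}$ small, so that the first two terms of \eqref{eq:slope} sum to less than $t\beta/(2\epsilon)$.
\item Take $M$ with $\psi(M,2\eta)-\psi(M,\eta)=\theta$. This is possible by continuity in $M$, since $d(\eta)>\theta$.
\item The function $F(z)=\psi(M,2\eta)-\psi(M,\eta(1+z))$ is continuous and nonincreasing, with $F(0)=\theta$ and $F(1)=0$. Take $\omega\in(0,1/2)$ with $F(\omega)\ge\theta-\theta/200$ and $F(1-\omega)\le\theta/200$.
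\item Take $\sigma\in\{\eta_n\}$ so small that the last term of \eqref{eq:slope} is less than $t\beta/(2\epsilon)$ on $[\omega,1-\omega]$.
\end{enumerate}
For $k\in\{1,2\}$, let $z(a)$ maximize the strictly concave function $a\pi_k(z)-\epsilon\nu(\pi(z))$ on $[0,1]$. If $|a|\ge t$, the first term determines the sign of the derivative throughout $[\omega,1-\omega]$. For $k=2$ this gives $z(a)\le\omega$ when $a\ge t$, and $z(a)\ge1-\omega$ when $a\le-t$. For $k=1$ the two conclusions are exchanged.

\emph{The game.} Let $E$ be the event that the controller plays $k$. Let $\ell(\pi)$ be the component of $\pi-\pi(0)$ orthogonal to the line. It is affine in $\pi$, its coordinates sum to zero, and on $\Delta$ it vanishes exactly on the segment. For a large stake $\Gamma$ and a constant $c$, the payoff vectors are
\[
\text{controller: }\ \Gamma\ell(\pi)+(c+a\pi_k)\one,\qquad
\text{observer: }\ \psi(M,2\eta)\one-Me_3+be_k.
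\]
The observer's vector does not depend on $q$, so $q=\unif$. The controller therefore maximizes
\[
c+a\pi_k+G(\Gamma\ell(\pi),\unif)-\epsilon\nu(\pi).
\]
Choose $c$, depending on $\Gamma$, so that the maximum is $0$ at $a=0$. Then $|v_c|\le|a|$ for all $a$.

Put $\Lambda=M+\theta$. We claim that the maximizer tends to $\pi(z(a))$ as $\Gamma\to\infty$, uniformly for $|a|\le\Lambda$. The term $G(\Gamma\ell(\pi),\unif)$ is nonpositive and vanishes on the segment. Comparison with $\pi(1/2)$ bounds it from below at the maximizer, so $\Gamma\ell(\pi)$ stays bounded by Lemma~\ref{lem:price}(i). Hence, along any convergent sequence of inputs, every limit of maximizers lies on the segment. By lower semicontinuity of $\nu$, it is optimal there for the limiting input. Since $z(\cdot)$ is continuous, the claim follows.

Whenever $0<\pi_3<1$, the observer's value is within $|b|$ of $\psi(M,2\eta)-\psi(M,\pi_3)$. So for large $\Gamma$,
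\[
|v_o-F(z(a))|\le\theta/200+|b|\qquad\text{for all }|a|\le\Lambda\text{ and all }b.
\]
This proves (S2), and (S1) for these $a$. For $|a|>\Lambda$ we have $|v_o|\le M+|b|\le|a|+|b|$, which completes (S1). The switch is increasing for $k=2$ and decreasing for $k=1$.

\medskip\noindent\textbf{Case 2: $d(\eta_n)\to0$.}
We make the controller balance two rare losses.

\emph{The output levels.} By (D3) and monotonicity there are $M_0$ and $x_+\le1/2$ with $\psi(M_0,x_+)<M_0$. By concavity, $\psi(M_0,\cdot)$ has slope at least $g=(M_0-\psi(M_0,x_+))/(1-x_+)>0$ on $(0,x_+]$. For small $\beta>0$ put
\[
x_-=x_+-\beta,\qquad F(x)=\psi(M_0,x_+)-\psi(M_0,x),\qquad\theta=F(x_-)\ge g\beta.
\]
Let $N(x)=\nu(x,\frac{1-x}4,\dots,\frac{1-x}4)$. Let $(x_1,x_2)$ be either ordering of $\{x_-,x_+\}$, and put $s_j=\epsilon N'(x_j)$. We have $|s_1-s_2|=O(\beta)$ and $t\ge\zeta g\beta$. So we can fix one $\beta$ for which
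\begin{equation}\label{eq:small}
|s_1-s_2|\,\beta\le t/2
\end{equation}
holds with either player as the controller.

\emph{The controller.} Let $E$ be the event that the observer plays $1$, and write $x=\pi_1$. For constants $M\ge t$ and $c$ chosen below, the controller's payoff vector is
\[
(c+s_2x)\one+(y-M,-M,0,0,0),\qquad y=a+(s_1-s_2)(x-x_2).
\]
Put $H_q(y)=G((y-M,-M,0,0,0),q)$, a concave function with slopes in $[0,1]$. The best response to $q$ splits $1-x$ equally among the other actions, and $x$ maximizes $s_2x+H_q(y)-\epsilon N(x)$. The slope of $s_2x+H_q(y)$ in $x$ lies between $s_1$ and $s_2$. Hence, for every $a$ and $q$, the maximizer lies in $[x_-,x_+]$ and satisfies
\begin{equation}\label{eq:foc}
N'(x)=hN'(x_1)+(1-h)N'(x_2)
\end{equation}
for some supergradient $h$ of $H_q$ at $y$. Fix $\omega\in(0,1/2)$ so small that, in \eqref{eq:foc}, $h\le\omega$ implies $|F(x)-F(x_2)|\le\theta/200$, and $h\ge1-\omega$ implies $|F(x)-F(x_1)|\le\theta/200$.

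Take $\eta\le1/8$ with $d(\eta)<\omega t/4$. By Lemma~\ref{lem:price}(ii), $\kappa(\eta)=1$. By convexity we can therefore take $M\ge t$ with
\[
\psi(M+t/2,\eta)-\psi(M,\eta)>(1-\omega/2)\,t/2.
\]
Let $q^\circ=(\eta,\eta,\frac{1-2\eta}3,\frac{1-2\eta}3,\frac{1-2\eta}3)$. Then $H_{q^\circ}(0)=-\psi(M,2\eta)$. Replacing the smaller of the two losses by zero gives
\[
H_{q^\circ}(t/2)\le-\psi(M,\eta),\qquad H_{q^\circ}(-t/2)\le-\psi(M+t/2,\eta).
\]
It follows that the strict inequalities
\begin{equation}\label{eq:kink}
H_q(t/2)-H_q(0)<\omega t/2,\qquad H_q(0)-H_q(-t/2)>(1-\omega)t/2
\end{equation}
hold at $q=q^\circ$. By continuity they hold on a neighborhood $\mathcal O$ of $q^\circ$.

By \eqref{eq:small}, $|y-a|\le t/2$ at the best response. So for $q\in\mathcal O$, concavity and \eqref{eq:kink} give $h\le\omega$ when $a\ge t$, and $h\ge1-\omega$ when $a\le-t$. Thus, for $q\in\mathcal O$,
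\begin{equation}\label{eq:out}
a\ge t\ \Rightarrow\ |F(x)-F(x_2)|\le\frac\theta{200},\qquad
a\le-t\ \Rightarrow\ |F(x)-F(x_1)|\le\frac\theta{200}.
\end{equation}
Choose $c$ so that the best response value is $0$ at $a=0$ and $q=q^\circ$. For $|y|\le t/2$ we have $-M-t\le H_q(y)\le0$, so $|v_c|\le|a|+M+t$ for every $q$. After shrinking $\mathcal O$, we also have $|v_c|\le|a|+\theta$ and $\epsilon'|\nu(q)-\nu(q^\circ)|\le\theta/200$ for $q\in\mathcal O$.

\emph{The observer.} It remains to keep $q$ in $\mathcal O$. Put
\[
\ell(q)=(q_1-\eta)(e_2-e_3)+(q_2-\eta)(e_4-e_5),
\]
and give the observer the payoff vector
\[
\big(\psi(M_0,x_+)+\epsilon'\nu(q^\circ)+bq_1\big)\one-M_0e_1+\Gamma\ell(q).
\]
The controller gives actions $2,\dots,5$ a common probability, which is at least $1/8$. By (D2), changing the sign of $\ell(q)$ leaves $G(-M_0e_1+\Gamma\ell(q),\pi)$ unchanged. By concavity this quantity is then at most $-\psi(M_0,x)$, and equality holds at $q^\circ$. Consequently
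\begin{equation}\label{eq:vo}
F(x)-|b|\ \le\ v_o\ \le\ F(x)+|b|+\epsilon'\nu(q^\circ)-\epsilon'\nu(q).
\end{equation}
Put $\Lambda=M+t+\theta+\epsilon'\nu(q^\circ)$. If $|b|>\Lambda$, then $|v_c|\le|a|+|b|$ and $|v_o|\le2|b|$, so (S1) holds.

Suppose $|b|\le\Lambda$, and let $m=\Gamma\|\ell(q)\|_\infty$. For some $j\ge2$ we have $-M_0e_1+\Gamma\ell(q)\le m\one-2me_j$. Comparing $q$ with $q^\circ$ gives
\[
-2\Lambda-M_0-\epsilon'\nu(q^\circ)\le G(-M_0e_1+\Gamma\ell(q),\pi)\le m-\psi(2m,1/8).
\]
Since $\kappa(1/8)=1$, this bounds $m$ independently of $\Gamma$, $a$ and $b$. Moreover $q_3=q_4=q_5$, because these coordinates enter the objective only through $\nu$. So $q\in\mathcal O$ once $\Gamma$ is large. Now $|v_c|\le|a|+\theta$, and \eqref{eq:vo} gives $|v_o-F(x)|\le\theta/200+|b|$ with $F(x)\in[0,\theta]$. Together with \eqref{eq:out}, this proves (S1) and (S2). The switch is increasing for $x_2=x_-$ and decreasing for $x_2=x_+$.
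\end{proof}

\subsection{Amplification with Bounded Payoffs}

When there are many actions, nearly uniform play already makes each of them rare. The idea of Case 2 then works without large payoffs.

\begin{proposition}\label{prop:many}
Let $D$ be reverse KL and $\varphi(x)=x\log x$, and fix $\epsilon_1,\epsilon_2>0$. There is a constant $K$ such that, for all sufficiently large even $A$, $(A^{-1/2},K/A)$-switches exist with all entries of $R_c,R_o$ in $[-9/4,9/4]$.
\end{proposition}

\begin{proof}
For $q$ of full support, the minimizer in $G(u,q)$ is
\begin{equation}\label{eq:rkl}
p_j=\frac{q_j}{u_j-m}\qquad\text{for some }m<\min_ju_j.
\end{equation}
Some $j$ has $q_j\le p_j$, and so $q_j/p_j\le1+\max u-\min u$ for all $j$.

The price of a unit loss is $\psi(1,x)=\max_{w\in[0,1]}\{w-\KL((x,1-x)\|(w,1-w))\}$, independently of $A$. The maximizer is unique and interior, so $\psi(1,\cdot)$ is differentiable. Its derivative $g$ at $1/2$ is positive, because the function is concave, is less than $1$ at $1/2$, and tends to $1$ as $x\to1$. Put
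\[
\theta=A^{-1/2},\qquad t=K/A,\qquad K=\max\{1600,\,32\epsilon_1/g^2,\,32\epsilon_2/g^2\}.
\]
We keep the notation $\pi,q,\epsilon,\epsilon'$. All $o(\cdot)$ terms are uniform as $A\to\infty$.

Let $J$ contain half of the controller's actions, and write $x=\pi(J)$. Let $E$ be the event that the observer plays $1$. With $s=\pm8\epsilon\theta/g$ and $y=a+s(x-1/2)$, the payoff vectors are
\[
\text{controller: }\ c\one+(y-2,-2,0,\dots,0),\qquad
\text{observer: }\ (c'+bq_1)\one-\one_J.
\]
The observer plays $q\propto\exp(be_1/\epsilon')$, and $v_o$ is within $|b|$ of $c'-\psi(1,x)$.

The controller plays uniformly within $J$ and within its complement. Its first-order condition is $\epsilon\log\frac x{1-x}=sp_1$, where $p$ is given by \eqref{eq:rkl} for $u=(y-2,-2,0,\dots,0)$. Thus $x-\frac12=\frac12\tanh\frac{sp_1}{2\epsilon}$, which gives
\[
|y-a|\le\frac{s^2}{4\epsilon}\le\frac t2,\qquad\psi(1,x)=\psi(1,1/2)\pm2\theta p_1+o(\theta).
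\]
Take $c'=\psi(1,1/2)+\theta$ if $s>0$, and $c'=\psi(1,1/2)$ if $s<0$. Then $v_o$ is within $|b|+o(\theta)$ of $\theta(1-2p_1)$ or of $2\theta p_1$, respectively. This gives (S1) for $v_o$.

Suppose $|a|,|b|\le\theta$. Then $y=o(1)$ and $q_1,q_2\le2/A$. Since $m<-2$, we have $\sum_{j\ge3}p_j<1/2$, so $p_1$ or $p_2$ exceeds $1/4$. By \eqref{eq:rkl} this forces $m=-2+o(1)$, and hence $p_1+p_2=1/2+o(1)$. If $a\ge t$, then $u_1-m>y\ge t/2$, and so $p_1\le4/K$. If $a\le-t$, then $p_2\le4/K$ in the same way. This proves (S2). The switch is increasing for $s>0$ and decreasing for $s<0$.

Choose $c\in[0,2+o(1)]$ so that $v_c=0$ at $a=b=0$. At $a=0$, the entries of $u$ differ by at most $3$, so a change of $q$ moves $G(u,q)$ by at most $3$. For $|b|\le3$ we have $q_1=O(1/A)$, and for each such $u$ the envelope theorem gives
\[
\Big|\frac d{db}G(u,q)\Big|=\frac{q_1}{\epsilon'}\Big|\log\frac{q_1}{p_1}-\KL(q\|p)\Big|\le\frac{q_1}{\epsilon'}\log\frac4{q_1}=o(1).
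\]
Therefore $|v_c|\le|a|+|b|$ for all $a,b$, which completes (S1). All entries of $R_c$ and $R_o$ have absolute value at most $2+o(1)$.
\end{proof}

\subsection{Lipschitz Bounds}

We next show that a barrier with the KL penalty rules out large amplification, and that the order $\sqrt A$ in Proposition~\ref{prop:many} is the largest possible. The proof is the monotonicity calculation of \cite{ZM,ZM2}, carried out in local norms.

\begin{proposition}\label{prop:lip}
In each case below every game has a unique RQE, and its values are Lipschitz in the sup norm of the payoffs, with the stated constant.
\begin{itemize}
\item[(a)] $D$ is KL, and $\epsilon_ix^2\varphi''(x)\ge\mu\ge1$ for all $i$ and $x$. The constant is $1+3/\sqrt\mu$.
\item[(b)] $D$ is reverse KL, $\varphi(x)=x\log x$ and $16\epsilon_1\epsilon_2>1$. On payoffs in $[0,S]$ the constant is $C\sqrt A$, where $C$ depends only on $\epsilon_1,\epsilon_2,S$.
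\end{itemize}
\end{proposition}

\begin{proof}
In case (a) put $\mu_i=\mu$ and $\|\xi\|_q^2=\sum_j\xi_j^2/q_j^2$. In case (b) put $\mu_i=\epsilon_i$ and $\|\xi\|_q^2=\sum_j\xi_j^2/q_j$. Best responses are continuous, and they are interior because $\varphi'(0+)=-\infty$. So an RQE exists, and every RQE is interior.

The best response $\pi$ of player $i$ to an interior $q$, together with the minimizer $p$, solves
\[
Rp-\epsilon_i\nabla\nu(\pi)\in\R\one,\qquad R^T\pi+\nabla_pD(p,q)\in\R\one.
\]
Linearize these conditions, pair them with $\dot\pi$ and $\dot p$ respectively, and subtract. The terms $\dot\pi^TR\dot p$ cancel, leaving
\begin{equation}\label{eq:energy}
\epsilon_i\dot\pi^T\nabla^2\nu\,\dot\pi+Z^2=\dot\pi^T\dot Rp-\pi^T\dot R\dot p-\dot p^T\nabla^2_{pq}D\,\dot q,\qquad Z^2:=\dot p^T\nabla_p^2D\,\dot p.
\end{equation}
Let $X=\|\dot\pi\|_\pi$ and $Y=\|\dot q\|_q$, and let $\rho$ bound the entries of $\dot R$ in absolute value. The matrices $\nabla_p^2D$ and $\nabla^2_{pq}D$ are diagonal. Their entries are $1/p_j$ and $-1/q_j$ in (a), and $q_j/p_j^2$ and $-1/p_j$ in (b). By the Cauchy--Schwarz inequality,
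\[
\|\dot\pi\|_1\le X,\qquad\|\dot p\|_1\le\chi Z,\qquad|\dot p^T\nabla^2_{pq}D\,\dot q|\le ZY,
\]
where $\chi=1$ in (a) and $\chi=(\min_jq_j)^{-1/2}$ in (b).

If $\rho=Y=0$, then \eqref{eq:energy} forces $\dot\pi=\dot p=0$. So the best response is $C^1$ by the implicit function theorem. In general, \eqref{eq:energy} gives $\mu_iX^2\le\rho X+(Y+\chi\rho)^2/4$, and hence
\begin{equation}\label{eq:X}
X\le\frac\rho{\mu_i}+\frac{Y+\chi\rho}{2\sqrt{\mu_i}}.
\end{equation}
Since $4\sqrt{\mu_1\mu_2}>1$, the composition of the two best responses contracts the length metric of the local norm. The RQE is therefore unique, and it is $C^1$ in the payoffs by the implicit function theorem.

Move the payoffs along a line segment and apply \eqref{eq:X} to both players. By the envelope theorem, a player's value has derivative $\pi^T\dot Rp+\nabla_qD(p,q)^T\dot q$.

In case (a), \eqref{eq:X} gives $X,Y\le3\rho/\sqrt\mu$. Also $|\nabla_qD^T\dot q|=|\sum_jp_j\dot q_j/q_j|\le Y$. This yields the stated constant.

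In case (b), every equilibrium probability of player $i$ is at least $e^{-S/\epsilon_i}/A$. So $\chi=O(\sqrt A)$, and \eqref{eq:X} gives $X,Y=O(\sqrt A)\rho$. By \eqref{eq:rkl} we have $q_j/p_j\le1+S$. When $q_j<p_j$ we have $q_j\log^2(q_j/p_j)\le p_j$. Thus
\[
|\nabla_qD^T\dot q|=\Big|\sum_j\dot q_j\log\frac{q_j}{p_j}\Big|\le Y\sqrt{1+\log^2(1+S)},
\]
which completes the proof.
\end{proof}

\section{HARDNESS OF RQE IN DISCOUNTED INFINITE-HORIZON MARKOV GAMES}\label{sec:markov}

Discounting shrinks a signal by a factor $\gamma$ at each transition, while a switch enlarges it by a factor of order $\theta/t$. We show that hardness follows once the second effect is the stronger one.

We reduce from \textsc{Pure-Circuit}. An instance consists of nodes and gates, and each node is the output of exactly one gate. A solution labels the nodes by $0$, $1$ or $\bot$ subject to two rules.
\begin{itemize}
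\item A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. Some output must lie in $\{0,1\}$, and an input in $\{0,1\}$ must be copied to both outputs.
\end{itemize}
Finding a solution is PPAD-complete \cite[Theorem 2.1]{DFHM}.

\begin{lemma}\label{lem:red}
Fix $A$, $\varphi$, $\epsilon_1,\epsilon_2>0$, $\gamma\in(0,1)$ and a penalty satisfying (D1). Put $\lambda_0=\min(\gamma,10^{-3})$. Suppose that $(\theta,t)$-switches exist with $t\le\lambda_0\theta/40$.
\begin{itemize}
\item[(i)] For some $\delta>0$, computing a $\delta$-RQE is PPAD-hard. Every nonzero reward in the hard games is within $\theta$ of an entry of a switch.
\item[(ii)] If all stage games have unique RQE, then in some three-state game with such rewards, $\sT$ has two fixed points and there are two stationary RQE.
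\end{itemize}
\end{lemma}

\begin{proof}
\emph{The game.} Choose $\lambda\in[\lambda_0/2,\lambda_0]$ with $\lambda/\gamma$ rational. There is an absorbing state $s_0$ with zero rewards. Each node $w$ gives a state $w'$ controlled by player 1 and a state $w$ controlled by player 2. Every state $s\ne s_0$ is assigned input states, a threshold $c_s$ and a switch as follows.
\begin{center}
\begin{tabular}{llll}
\hline
State & Inputs & $c_s$ & Switch\\
\hline
$w$, for every node $w$ & $w'$ & $1/2$ & increasing\\
$w'$, where $w$ is the output of NOR$(u,v)$ & $u,v$ & $1/4$ & decreasing\\
$w'$, where $w$ is the first output of PURIFY$(u)$ & $u$ & $1/3$ & increasing\\
$w'$, where $w$ is the second output of PURIFY$(u)$ & $u$ & $2/3$ & increasing\\
\hline
\end{tabular}
\end{center}
The controller of $s$ is thus the observer at each of its inputs. At $s$, the controller's reward is $R_c-\lambda c_s\theta\one_E$ and the observer's reward is $R_o$. On $E$, play moves with probability $\lambda/\gamma$ to a uniformly chosen input of $s$. In all other cases it moves to $s_0$. The rewards come from a fixed finite list, and we round the nonzero ones to rationals with error at most $\delta\le\min(1,\theta/2)$.

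\emph{Passing to stage games.} Let $\pi$ be a $\delta$-RQE. Then $\pi(s)$ is a $\delta$-equilibrium of the stage game $\mathbf Q^\pi(s,\cdot)$. Indeed, suppose a player changes to a stage best response at $s$ alone. By monotonicity of \eqref{eq:V}--\eqref{eq:Q}, its value at $s$ rises by at least the gain in the stage game. Also $V_i^\pi(s_0)\in[-\delta,0]$, since uniform play earns $0$ there.

Put $W_i(s)=V_i^\pi(s)-V_i^\pi(s_0)$. Let $y(s)$ be the observer's $W_i(s)/\theta$, and let $\bar y(s)$ be the average of $y$ over the inputs of $s$. Up to rounding and the additive constants $\gamma V_i^\pi(s_0)$, the stage game at $s$ is its switch with
\[
a_s=\lambda\theta\big(\bar y(s)-c_s\big),\qquad b_s=\lambda\cdot\big(\text{average of }W_o\text{ over the inputs of }s\big),
\]
where $o$ is the observer at $s$. So $\pi(s)$ is a $3\delta$-equilibrium of this switch, with values within $2\delta$ of $W_1(s),W_2(s)$.

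We claim that for small enough $\delta$, chosen independently of the circuit, the following holds. There is a pair $(a,b)$ within $t$ of $(a_s,b_s)$ in each coordinate, and an exact RQE of the switch at $(a,b)$, whose values are within $t$ of $W_1(s),W_2(s)$.

To see this, note that $V^\pi$ is bounded by a constant. The upper bound follows from $\nu\ge0$, and the lower bound from the deviation to uniform play. So $(a_s,b_s)$ lies in a fixed compact set. Suppose the claim fails along a sequence $\delta\to0$. Pass to a subsequence with a single switch along which the inputs and the stage strategies converge. Since $G$ is continuous and $\nu$ is lower semicontinuous, the limit is an exact RQE. Using the limit strategies as deviations shows that the values converge as well. This is a contradiction.

\emph{Checking the gates.} Let $Y=\max_{i,s}|W_i(s)|$. By the claim and (S1),
\[
Y\le t+3\theta+2\big(\lambda(Y+\theta)+t\big),
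\]
so $Y\le4\theta$. Hence $|a|\le\theta$ and $|b|\le\theta/200$, and (S2) gives $y(s)\in[-0.02,1.02]$.

If $|\bar y(s)-c_s|\ge0.1$, then $|a_s|\ge\lambda_0\theta/20\ge2t$. So $a$ has the sign of $a_s$, and $|a|\ge t$. For an increasing switch, (S2) now gives
\begin{equation}\label{eq:gate}
\bar y(s)\ge c_s+0.1\ \Rightarrow\ y(s)\ge0.98,\qquad\bar y(s)\le c_s-0.1\ \Rightarrow\ y(s)\le0.02.
\end{equation}
For a decreasing switch the conclusions are exchanged.

Estimate each $y(w)$ to within $0.01$. This takes a constant number of iterations of \eqref{eq:V}--\eqref{eq:Q}. The functions $G$ and $\nu$ can be read from fixed finite tables, because they are needed only to constant accuracy on compact sets where they are continuous. Here we use that $\nu(\pi_i(s))$ is bounded, which follows from \eqref{eq:V}. Label $w$ by $0$ if the estimate is at most $0.05$, by $1$ if it is at least $0.95$, and by $\bot$ otherwise.

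The label $0$ implies $y(w)\le0.1$, and the label $1$ implies $y(w)\ge0.9$. In the other direction, by \eqref{eq:gate} at the state $w$, the inequality $y(w')\le0.02$ forces the label $0$, and $y(w')\ge0.98$ forces the label $1$.

At a NOR gate with output $w$, two inputs labeled $0$ give $\bar y(w')\le0.1$, and an input labeled $1$ gives $\bar y(w')\ge0.44$. Both are at least $0.1$ from the threshold $1/4$, so the output is correct. At a PURIFY gate with input $u$, a label in $\{0,1\}$ is copied to both outputs. Moreover, $y(u)\ge1/2$ makes the first output $1$, and $y(u)\le1/2$ makes the second output $0$. So the labels solve the instance, which proves (i).

\emph{Two equilibria.} Take the states $s_0,w,w'$, and let each of $w,w'$ be the input of the other. Use increasing switches, thresholds $1/2$ and no rounding. Fix the values at $s_0$ to be $0$. The map from continuation values to stage RQE values is continuous, by uniqueness and the limit argument above. Consider the box in which all four values lie in $[-4\theta,4\theta]$ and both observers' values lie in $[0.9\theta,1.1\theta]$. By (S1) and (S2), the map sends this box into itself. The same holds with $[-0.1\theta,0.1\theta]$ in place of $[0.9\theta,1.1\theta]$. Brouwer's theorem gives a fixed point in each box, which proves (ii).
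\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $D$ be an admissible penalty on five actions, and let $\varphi$ be sub-logarithmic. For all $\epsilon_1,\epsilon_2,\tau_1,\tau_2>0$ and every $\gamma\in(0,1)$, there are constants $B,\delta>0$ with the following property. Computing a $\delta$-RQE is PPAD-hard in two-player Markov games with five actions per player, rewards in $[0,B]$, discount factor $\gamma$ and players neutral to transition risk. If all stage games have unique RQE, then $\sT$ has two fixed points in some such game with three states.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:switch} with $\zeta=\min(\gamma,10^{-3})/40$, and then Lemma~\ref{lem:red}. Returning to the original units changes the accuracy and the reward range by constant factors. Adding one constant to all rewards makes them nonnegative and does not affect incentives.
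\end{proof}

At $\gamma=0$ the same problem splits into games of constant size and is easy. So, unless PPAD can be solved in polynomial time, the best payoff-independent discount threshold is exactly zero. The theorem applies to reverse KL and logit players with $16\epsilon_1\epsilon_2\tau_1\tau_2>1$, whose stage games are strictly monotone \cite{ZM2}. It thus shows, with no complexity assumption, that strict monotonicity cannot replace the hypotheses behind \eqref{eq:ZM} at any positive discount factor. The rewards can be scaled into $[0,1]$ by passing to the parameters $(\epsilon_i/B,B\tau_i)$, which have the same products $\epsilon_i\tau_i$.

Neither law invariance nor the condition on $\varphi$ can be dropped. Logit players with $D(p,q)=\frac12\|p-q\|_2^2$ and $\epsilon_i\tau_i>1/4$ have strongly monotone stage games and a Lipschitz penalty, so \eqref{eq:ZM} applies to them. This penalty violates only (D2). For the regularizer we have the following converse.

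\begin{theorem}\label{thm:barrier}
Let $D$ be KL, let $\varphi$ be a barrier, and suppose that $\mu:=\min_i\epsilon_i\tau_i\cdot\inf_xx^2\varphi''(x)\ge1$. If $\gamma(1+3/\sqrt\mu)<1$, then $\sT$ is a contraction and $Q$-learning converges, for all rewards, all numbers of actions and all $D_i^{\rm env}$.
\end{theorem}

\begin{proof}
The infimum in \eqref{eq:Q} is $1$-Lipschitz in the value function. By Proposition~\ref{prop:lip}(a), $\sT$ has Lipschitz constant at most $\gamma(1+3/\sqrt\mu)$ in the norm $\max_i\tau_i\|Q_i\|_\infty$.
\end{proof}

When $x^2\varphi''(x)$ has a limit at $0$, Theorems~\ref{thm:main} and~\ref{thm:barrier} form a dichotomy. If the limit is positive, then for every $\gamma<1$ some admissible penalty gives convergence in all games. If the limit is zero, then every admissible penalty leaves the problem PPAD-hard at every $\gamma>0$.

Finally, we fix the reward range as well as the players, and let the number of actions grow.

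\begin{theorem}\label{thm:sqrt}
Let $D$ be reverse KL and $\varphi(x)=x\log x$. Fix parameters with $16\epsilon_1\epsilon_2\tau_1\tau_2>1$ and $\tau_1,\tau_2\ge5$. There are constants $c,C>0$, depending only on these parameters, such that the following hold for games with $A$ actions per player and rewards in $[0,1]$.
\begin{itemize}
\item[(a)] If $\gamma\le c/\sqrt A$, then $Q$-learning converges in every game, for all $D_i^{\rm env}$.
\item[(b)] If $A$ is even and $C/\sqrt A\le\gamma<1$, then computing a $\delta$-RQE is PPAD-hard for some $\delta=\delta(A,\gamma)>0$, and some three-state game has two stationary RQE. Here the players are neutral to transition risk.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $c\le1/2$. In normalized units the rewards of player $i$ lie in $[0,\tau_i]$. An RQE value lies between the player's smallest and largest payoffs, because $\nu\ge0=\nu(\unif)$. Hence $\sT$ preserves the set on which $0\le Q_i\le2\tau_i$ for both $i$. By Proposition~\ref{prop:lip}(b), its Lipschitz constant on this set is $O(\gamma\sqrt A)$. This is less than $1$ when $c$ is small.

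(b) The hypothesis implies $A>C^2$. So for large $C$, Proposition~\ref{prop:many} applies and gives switches with $\theta\le1/4$ and $t/\theta=K/\sqrt A\le\min(\gamma,10^{-3})/40$. Lemma~\ref{lem:red} yields games whose normalized rewards lie in $[-5/2,5/2]$. Since $\tau_i\ge5$, the rewards in the original units lie in $[-1/2,1/2]$. Adding $1/2$ to every reward completes the proof.
\end{proof}

The temperatures in Theorem~\ref{thm:sqrt} may be arbitrarily high. For these players, no fixed amount of noise makes a fixed positive discount factor safe once the action sets are large. The bound \eqref{eq:ZM} does not cover this pair, but its explicit factor $\sqrt A$ is the true order here.

\section{CONCLUSIONS}

We have shown that payoff-independent tractability of stationary RQE depends on how the regularizer treats rare actions. With admissible penalties, a barrier can support any discount factor, while the logit response and every other sub-logarithmic regularizer lead to PPAD-hardness at all positive ones. For reverse KL and logit players with bounded rewards, in the parameter range of Theorem~\ref{thm:sqrt}, the transition occurs at order $1/\sqrt A$.

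The constants $B$ and $\delta$ in Theorem~\ref{thm:main} come from compactness arguments and are not explicit. It would be useful to find the smallest hard reward range for particular divergences. We have also assumed that the players share $D$ and $\varphi$ up to scale, and we leave open the case in which only one of them uses a barrier.

\begin{thebibliography}{99}

\bibitem{DGZ} C.~Daskalakis, N.~Golowich, and K.~Zhang, ``The complexity of Markov equilibrium in stochastic games,'' arXiv:2204.03991, 2022.

\bibitem{JMS} Y.~Jin, V.~Muthukumar, and A.~Sidford, ``The complexity of infinite-horizon general-sum stochastic games,'' arXiv:2204.04186, 2022.

\bibitem{HN} K.~A. Hansen and X.~Nie, ``On the complexity of stationary Nash equilibria in discounted perfect information stochastic games,'' arXiv:2510.11550, 2025.

\bibitem{MP} R.~D. McKelvey and T.~R. Palfrey, ``Quantal response equilibria for normal form games,'' \emph{Games and Economic Behavior}, vol.~10, pp.~6--38, 1995.

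\bibitem{FS} H.~F\"ollmer and A.~Schied, ``Convex measures of risk and trading constraints,'' \emph{Finance and Stochastics}, vol.~6, pp.~429--447, 2002.

\bibitem{BT} A.~Ben-Tal and M.~Teboulle, ``An old-new concept of convex risk measures: The optimized certainty equivalent,'' \emph{Mathematical Finance}, vol.~17, pp.~449--476, 2007.

\bibitem{MPS} E.~Mazumdar, K.~Panaganti, and L.~Shi, ``Tractable equilibrium computation in Markov games through risk aversion,'' arXiv:2406.14156, 2024.

\bibitem{ZM} Y.~Zhang and E.~Mazumdar, ``Convergent Q-learning for infinite-horizon general-sum Markov games through behavioral economics,'' arXiv preprint, August 2025.

\bibitem{ZM2} Y.~Zhang and E.~Mazumdar, ``Provably convergent actor-critic for MARL through risk-aversion,'' arXiv:2602.12386, 2026.

\bibitem{GHMR} J.~Gonzales, M.~Horwitz, E.~Mazumdar, and L.~J. Ratliff, ``Strategically robust multi-agent reinforcement learning with linear function approximation,'' arXiv:2603.09208, 2026.

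\bibitem{DW} J.~Dow and S.~R.~C. Werlang, ``Uncertainty aversion, risk aversion, and the optimal choice of portfolio,'' \emph{Econometrica}, vol.~60, pp.~197--204, 1992.

\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos, ``Pure-Circuit: Tight inapproximability for PPAD,'' arXiv:2209.15149, 2022.

\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
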